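\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Prb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\I}{\mathcal I}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Sym}{Sym}

\title{Identifying treatment effects for vector outcomes in IV models under index similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper asks whether a discrete instrument can identify population treatment effects with no ordering of outcomes or treatments and no functional form for selection. The outcome is a continuous vector with connected support, and its densities and selection probabilities are smooth and positive. I propose \emph{index similarity}: at each instrument value, treatment choice is related to every potential outcome through the same unknown index, with unknown links that may differ across potential outcomes. With a scalar index and three or more treatments, a binary instrument determines all potential-outcome distributions up to one explicit mirror solution. This holds under rank and curvature conditions that require the instrument to change the index. I characterize exactly when the mirror is inadmissible. With a binary treatment, three instrument values give point identification. It is in closed form under a testable rank condition when the outcome has at least three components, and generic under a relevance condition when it has two. I also give conditions under which identification fails when both treatment and instrument are binary.
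\end{abstract}

\newpage

\section{Introduction}

An instrument is informative about the people whose treatment it changes, while most policy questions concern a whole population. Passing from one to the other requires an assumption about selection. The usual approach holds some feature of selection fixed across treatment states. For a scalar continuous outcome, that feature is the distribution of ranks.

Many outcomes have no ranks. Examples are a profile of physical and mental health, a household portfolio, and an occupation. For categorical outcomes, \citet{boussim} holds odds ratios fixed instead, an assumption he calls association similarity. It combines two claims. The first is qualitative: the same feature of the outcome predicts treatment choice, whichever potential outcome is considered. The second is a functional form: the resulting choice probabilities differ by a constant on the logit scale. Economic reasoning can often speak to the first claim, but seldom to the second.

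This paper shows that the qualitative claim can identify population distributions without the functional form. I call it \emph{index similarity}. The researcher specifies the dimension of the index, but knows neither the index nor the links that turn it into choice probabilities.

As an example, let workers choose among four insurance plans, let the instrument indicate a large employer, and let the outcome be a pair of physical and mental health scores. At small employers, plan choice reflects one combination of the two scores. At large employers, where premiums are structured differently, it reflects another. Index similarity says that, for a given employer size, the relevant combination does not depend on the plan under which health is evaluated. The strength, shape, and sign of its relation to choice may all depend on that plan.

The main results concern continuous outcome vectors with connected support and smooth, positive densities and selection probabilities.
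\begin{enumerate}
\item With a scalar index, a binary instrument suffices for any number $J\geq3$ of unordered treatments. Under rank and curvature conditions, the identified set contains the truth and at most one other point, given by a formula. The second point disappears if, for example, the probability of choosing some treatment comes arbitrarily close to zero as its potential outcome varies (Theorem~\ref{t:binary}).
\item With a binary treatment and a scalar index, three instrument values suffice. A testable rank condition, which needs at least three outcome components, gives a closed form (Theorem~\ref{t:closed}). With two components, identification is generic under a relevance condition on the links (Theorem~\ref{t:generic}). Both theorems extend to $J$ treatments, an index of dimension $J-1$, and $J+1$ instrument values, given enough outcome components.
\item When both treatment and instrument are binary, the functional form matters. On a bounded support and under boundary regularity, a population satisfying Boussim's similarity and dominance conditions has an infinite identified set once the link is left unknown (Proposition~\ref{p:limits}).
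\end{enumerate}

The positive results use no monotonicity of treatment choice, no rank similarity, and no large support for the instrument. They do require the instrument to change \emph{which} feature of the outcome is selected on. An instrument that only moves a threshold along a fixed index fails the conditions. The assumption also has no force for a scalar or purely categorical outcome. Categorical outcomes are covered when continuous covariates supply the missing variation (Proposition~\ref{p:cat}).

\section{Related Literature}

The closest paper is \citet{boussim}. Building on the discrete dependence concept of \citet{geenens}, he identifies categorical potential-outcome distributions with a binary treatment and a binary instrument. I take from him the idea of comparing the joint laws of treatment and each potential outcome, one instrument value at a time.

Restrictions on treatment choice identify effects for subpopulations, or need rich instruments to reach the whole population \citep{ia,hp,ls}. Rank similarity identifies population distributions of a scalar outcome with as many instrument values as treatments \citep{ch}. \citet{kono} extends it to vectors, using cyclically monotone maps and a specified reference distribution. He obtains local identification, and global identification in a binary design where one instrument value determines treatment.

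Binary instruments can handle richer treatments under other assumptions. \citet{torgovitsky}, \citet{df}, and \citet{gunsilius} use continuous treatments with monotone first stages. \citet{cfhw} cover ordered and continuous treatments and a scalar outcome, by holding a local Gaussian correlation fixed across instrument values. \citet{sun} and \citet{liu} restrict how the instrument and the outcome interact in the selection probability. In the present paper no link is specified, and that interaction is the source of identification.

Several of the tools come from other fields. Differencing log densities across environments is standard in nonlinear independent component analysis \citep{hst}. Condition~\ref{c:binary}(a) is an observable, two-block form of the ``sufficient nonlinearity'' condition of \citet{lachapelle}, and the first step in the proof of Theorem~\ref{t:binary} is a variant of their result on additive decoders. The case of three treatments rests on Lie's theorem on double translation surfaces \citep[see][]{little,gl}. I prove the smooth version that I need by a moment argument known from the converse of Abel's theorem \citep{henkin}. Generic nonparametric identification appears in \citet{ehn}. Comparing numbers of Taylor coefficients, as in the proof of Theorem~\ref{t:generic}, goes back to Hilbert \citep[see][]{vitushkin}.

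\section{Framework and selection indices}

\subsection{Potential outcomes and latent selection probabilities}

The treatment $D$ takes values in $\{0,\ldots,J-1\}$ and the instrument $Z$ in $\{0,\ldots,L-1\}$, with $J,L\geq2$. The labels carry no order. The potential outcomes $Y_d$ take values in a connected open set $\Y\subseteq\R^m$, and $Y=Y_D$ is observed. The target is the vector $f=(f_0,\ldots,f_{J-1})$ of their population densities. Throughout, smooth means infinitely differentiable, and $\partial$ denotes a Jacobian matrix.

\begin{assumption}[Instrument validity]\label{a:iv}
Each $Y_d$ is independent of $Z$, and every value of $Z$ has positive probability.
\end{assumption}

Selection is described by the probabilities
\[
e^d_{zj}(y)=\Prb(D=j\mid Y_d=y,Z=z).
\]
I write $e_{zd}=e^d_{zd}$ and call it the \emph{own-choice probability}.

\begin{assumption}[Smoothness and positivity]\label{a:smooth}
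All $f_d$ and $e^d_{zj}$ are smooth and strictly positive on $\Y$.
\end{assumption}

The data reveal the joint density of $(Y,D)$ given $Z=z$ and the treatment shares:
\[
q_{zd}(y)=f_d(y)e_{zd}(y),\qquad p_{zd}=\int_{\Y}q_{zd}(y)\,dy .
\]
The problem is to separate the two factors of $q_{zd}$.

\subsection{From odds ratios to indices}

Association similarity equates, across $d$, the odds ratios between $Y_d$ and $D$ given $Z=z$. Written for a general outcome and $J$ treatments, it says
\begin{equation}\label{eq:logit}
e^d_{zj}(y)=\frac{\exp\{\kappa_{zj}(y)+u^d_{zj}\}}{\sum_i\exp\{\kappa_{zi}(y)+u^d_{zi}\}},\qquad \kappa_{z0}=0,
\end{equation}
for some functions $\kappa_{zj}$ and constants $u^d_{zj}$. I keep the fact that $\kappa_z$ does not depend on $d$ and discard the formula.

\begin{assumption}[Index similarity]\label{a:index}
For a known $k\geq1$ and each $z$, there are a smooth index $\kappa_z:\Y\to\R^k$ and smooth links $G^d_{zj}$, defined on an open set containing $\kappa_z(\Y)$, such that
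\[
e^d_{zj}(y)=G^d_{zj}(\kappa_z(y))\qquad\text{for all }d,j,y.
\]
\end{assumption}

Thus $D$ is independent of $Y_d$ given $\kappa_z(Y_d)$ and $Z=z$. Equation (\ref{eq:logit}) implies Assumption~\ref{a:index} with $k=J-1$. For a binary treatment, a scalar index is therefore weaker than association similarity. For $J\geq3$, choosing $k<J-1$ is a further restriction.

\section{Identification results}

Stack the logarithms over treatments, so that $\ell_z=(\log q_{zd})_d$, $\phi=(\log f_d)_d$, $x_z=(\log e_{zd})_d$, and $g_z=(\log G^d_{zd})_d$. The model gives
\begin{equation}\label{eq:basic}
\ell_z(y)=\phi(y)+x_z(y),\qquad x_z(y)=g_z(\kappa_z(y)).
\end{equation}
Only $\ell_z$ is observed. Let $\I$ be the identified set: all density vectors $f^*$ of populations that satisfy Assumptions~\ref{a:iv}--\ref{a:index} with the given $k$ and generate the observed distribution. Stars mark the objects of such a population. The next lemma shows that (\ref{eq:basic}) and an inequality exhaust the model.

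\begin{lemma}[Admissible densities]\label{l:adm}
A vector $f^*$ of smooth positive probability densities on $\Y$ belongs to $\I$ if and only if, for every $z$, all components of $\ell_z-\log f^*$ are negative everywhere and $\ell_z-\log f^*=g_z^*\circ\kappa_z^*$ for some smooth $g_z^*$ and smooth $\kappa_z^*:\Y\to\R^k$.
\end{lemma}

\subsection{A binary instrument}

Let $L=2$. Differencing (\ref{eq:basic}) removes the target and leaves the observed log likelihood ratio
\begin{equation}\label{eq:R}
R=\ell_1-\ell_0=g_1\circ\kappa_1-g_0\circ\kappa_0 .
\end{equation}
If $R$ can be split into these two terms, then $\phi$ is known up to constants, and the constants follow from $\int f_d=1$. For $k=1$, the image of $R$ is a surface in $\R^J$ obtained by sliding one curve along another. The next condition ensures that the surface reveals the two curves.

\begin{condition}[Rank and curvature]\label{c:binary}
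Either $R$ is real analytic or $\rank\partial R>k$ everywhere. In addition, one of the following holds.
\begin{enumerate}
\item[(a)] At each point of a dense subset of $\Y$, the first and second partial derivatives of $R$ span a subspace of $\R^J$ of dimension $k(k+3)$.
\item[(b)] $k=1$, $J=3$, and $\rank\partial R=2$ on a dense subset of $\Y$. For all nonempty open intervals $I_z\subseteq\kappa_z(\Y)$, neither curve $g_z(I_z)$ lies in a straight line, and no nonzero homogeneous polynomial of degree four vanishes on $g_0'(I_0)\cup g_1'(I_1)$.
\end{enumerate}
\end{condition}

Part (a) involves only the observed distribution. The number $k(k+3)$ is the largest dimension that the model permits, so a larger one refutes the model. For a scalar index, part (a) needs $J\geq4$ and $m\geq2$. Part (b) covers three treatments. Its restriction on the links holds, for instance, if $g_z'(t)=(1,t,e^t)$. Quartics appear because they generate the classical surfaces that have two different decompositions (\ref{eq:R}).

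One ambiguity survives any amount of curvature, since $x_1-x_0=(-x_0)-(-x_1)$. It leads to the \emph{mirror} densities
\begin{equation}\label{eq:mirror}
\widetilde f_d=\frac{f_d\,e_{0d}\,e_{1d}}{C_d},\qquad C_d=\int_{\Y}f_d\,e_{0d}\,e_{1d}\,dy .
\end{equation}

\begin{theorem}[Global identification with a binary instrument]\label{t:binary}
Let $L=2$, and let Assumptions~\ref{a:iv}--\ref{a:index} and Condition~\ref{c:binary} hold. If $e_{zd}(y)\leq C_d$ for some $z$, $d$, and $y$, then $\I=\{f\}$. Otherwise $\I=\{f,\widetilde f\}$, and $\widetilde f\neq f$.
\end{theorem}

In particular, all $J$ distributions are point identified if a single own-choice probability has infimum zero. When the mirror is admissible, one sign restriction removes it. Its own-choice probabilities are $\widetilde e_{zd}=C_d/e_{1-z,d}$. It is therefore enough to know one treatment $d$ and two outcomes $y,y'$ such that $e_{zd}(y')>e_{zd}(y)$ at both instrument values.

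\subsection{More than two instrument values}

Condition~\ref{c:binary} cannot hold for a binary treatment, but a third instrument value can take the place of curvature. Let $S_z=\partial\ell_z$ be the observed $J\times m$ matrix of scores. By (\ref{eq:basic}), $S_z-\partial\phi$ has rank at most $k$. Some combinations of the rows of $S_z$ are therefore free of selection bias. To find them, define
\[
\mathcal N(y)=\Bigl\{(\nu_0,\ldots,\nu_{L-1})\in(\R^J)^L:\ \sum_z\nu_z=0,\ \ \sum_z\nu_z^\top S_z(y)=0\Bigr\}.
\]
Let $P_z(y)$ be the $J\times J$ diagonal block, in position $z$, of the orthogonal projection onto $\mathcal N(y)$.

\begin{condition}[Testable score rank]\label{c:score}
On a dense subset of $\Y$, $\dim\mathcal N(y)=L(J-k)-J$ and $\sum_zP_z(y)$ is invertible.
\end{condition}

Take $J=2$, $L=3$, and $k=1$. The condition holds at any point where the three gradients $\nabla\kappa_z$ are linearly independent and the three vectors $g_z'(\kappa_z)$ are pairwise independent. Indeed, the first property forces each $\nu_z$ to be orthogonal to $g_z'(\kappa_z)$. The second then leaves one solution of $\sum_z\nu_z=0$ up to scale, and its blocks span $\R^2$.

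\begin{theorem}[Closed-form identification]\label{t:closed}
Under Assumptions~\ref{a:iv}--\ref{a:index} and Condition~\ref{c:score}, $\I=\{f\}$. On the dense set in that condition,
\begin{equation}\label{eq:closed}
\partial\phi=\Bigl(\sum_zP_z\Bigr)^{-1}\sum_zP_zS_z .
\end{equation}
\end{theorem}

The population score is a matrix-weighted average of the observed scores, with observed weights.

Higher derivatives reduce the number of outcome components needed. Consider $k=J-1$, the case implied by association similarity. Where $\partial g_z(t)$ has rank $J-1$, let $n_z(t)$ be a unit vector with $n_z(t)^\top\partial g_z(t)=0$. For $L=J+1$, call the links \emph{relevant} at $(t_0,\ldots,t_J)$ if every $\partial g_z(t_z)$ has rank $J-1$ and any $J$ of the normals $n_z(t_z)$ are linearly independent. For $J=2$, this is the pairwise independence used above.

\begin{theorem}[Generic identification]\label{t:generic}
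Let $k=J-1$, $L=J+1$, and $m\geq J$. Fix smooth maps $g_z:\R^{J-1}\to(-\infty,0)^J$ that are relevant at almost every $(t_0,\ldots,t_J)$, and any smooth maps $\kappa_z^0:\Y\to\R^{J-1}$. For Lebesgue-almost every choice of polynomial maps $\xi_z:\R^m\to\R^{J-1}$ of degree at most $J^2$, the following holds. Every population that satisfies Assumptions~\ref{a:iv}--\ref{a:index} with $x_z=g_z\circ(\kappa_z^0+\xi_z)$ has $\I=\{f\}$.
\end{theorem}

Genericity concerns only the true indices. Competing populations may have any smooth indices and links. The theorem covers a binary treatment, a three-valued instrument, and a bivariate outcome.

\subsection{Limits of identification}

The next result describes what happens below the thresholds in Theorem~\ref{t:generic}.

\begin{proposition}[Failure of identification]\label{p:limits}
Under Assumptions~\ref{a:iv}--\ref{a:index}, $\I$ is infinite in each of the following cases.
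\begin{enumerate}
\item[(i)] $m\leq k$.
\item[(ii)] $k=J-1$, $L\leq J$, $\Y$ is bounded, and $\kappa_0$ is not constant. Each $\kappa_z$ extends smoothly to a neighborhood of the closure $\overline\Y$, and $g_z$ is smooth and negative near $\kappa_z(\overline\Y)$. At every $y\in\overline\Y$, each $\partial g_z(\kappa_z(y))$ has rank $J-1$ and the $L$ normals $n_z(\kappa_z(y))$ are linearly independent.
\end{enumerate}
\end{proposition}

The hypotheses of (ii) survive small changes in the indices, so this failure is not exceptional. Consider $J=L=2$ under (\ref{eq:logit}). There $g_z'(\kappa_z)=(-e^0_{z1},\,1-e^1_{z1})$. The dominance condition of \citet{boussim} reads $e^d_{11}>e^d_{01}$ for both $d$, and it makes these two vectors, and hence the two normals, independent. If dominance holds on $\overline\Y$ together with the regularity in (ii), dropping the logit form leaves infinitely many solutions.

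\subsection{Categorical outcomes}

Now let $Y_d$ take values in a finite set $\mathcal C$, and let a covariate vector $W$ have a positive density on a connected open subset of $\R^m$. Write $\pi_d(c\mid w)=\Prb(Y_d=c\mid W=w)$. In place of Assumptions~\ref{a:iv}--\ref{a:index}, assume the following. Each $Y_d$ is independent of $Z$ given $W$, every instrument value has positive probability given $W$, the $\pi_d(c\mid\cdot)$ are smooth and positive, and
\[
\Prb(D=d\mid Y_d=c,W=w,Z=z)=G_{zdc}(\kappa_{zc}(w)),
\]
with unknown smooth $k$-dimensional indices and unknown smooth positive links.

\begin{proposition}[Categorical outcomes with covariates]\label{p:cat}
In this model, suppose that for each $c$ Condition~\ref{c:score} holds for the functions $q_{zd}(w)=\Prb(Y=c,D=d\mid W=w,Z=z)$. Suppose also that for each $d$ the functions $\pi_d(c\mid\cdot)$, $c\in\mathcal C$, are linearly independent. Then every $\pi_d(c\mid w)$ is point identified.
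\end{proposition}

\section{Discussion of index similarity}

\subsection{Economic content and a behavioral model}

Index similarity arises when choices and outcomes depend on common traits and the instrument changes how the traits are weighed. Let $\theta,\eta_0,\ldots,\eta_{J-1}$ be independent standard normal vectors in $\R^m$, jointly independent of $Z$, and let
\begin{equation}\label{eq:behavior}
Y_d=\mu_d+\rho_d\theta+\sigma_d\eta_d,\qquad
\Prb(D=j\mid\theta,\eta,Z=z)=H_{zj}(\beta_z^\top\theta).
\end{equation}
Here $\rho_d\neq0$, $\sigma_d>0$, and the $H_{zj}$ are arbitrary positive choice probabilities. In the insurance example, $\theta$ collects health needs and $\beta_z$ reflects how a type of employer prices them. Differences in $\rho_d$ allow selection on gains.

\begin{proposition}[A model with point identification]\label{p:behavior}
Model (\ref{eq:behavior}) satisfies Assumptions~\ref{a:iv}--\ref{a:index} with $k=1$ and $\kappa_z(y)=\beta_z^\top y$. Suppose further that $L=2$, that $\beta_0$ and $\beta_1$ are linearly independent, and that there are four treatments $d$ whose functions $g_{zd}'$ are linearly independent for each $z$. Then Condition~\ref{c:binary} holds. If also some $H_{zj}$ tends to zero at $+\infty$ or $-\infty$, then $\I=\{f\}$.
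\end{proposition}

The researcher is not told that the population has the form (\ref{eq:behavior}), so uniqueness holds among all populations satisfying index similarity. The conclusion is unchanged if all $Y_d$ are transformed by a common unknown diffeomorphism. The appendix verifies every hypothesis in a multinomial logit example.

\subsection{Comparison with rank similarity}

Rank similarity supplies one equation per instrument value at each quantile, so it needs $L\geq J$. Index similarity confines $J$ own-choice probabilities to a $k$-dimensional set, and so supplies $J-k$ restrictions per instrument value. Informally, $J$ of these $L(J-k)$ restrictions determine the densities, and the surplus is available to learn the links. For a scalar index, the surplus is positive in every design except $J=L=2$. This explains why additional treatments can help identification.

The two assumptions are not nested. In (\ref{eq:behavior}), the rank of a component of $Y_d$ has a distribution given $\theta$ that varies with $\rho_d/\sigma_d$, so rank similarity generally fails. Conversely, let $Y_1$ equal $Y_0$ with one component doubled. Every rank is preserved, but an index that adds two components of $Y_0$ is a different function of $Y_1$.

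\section{Estimation}

Formula (\ref{eq:closed}) yields a plug-in estimator that never estimates an index or a link. Take $\Y$ bounded and convex.

\begin{center}\textbf{Algorithm: estimation of the potential-outcome densities}\end{center}
\begin{enumerate}
\item \textbf{Estimate the observed scores.} In each cell $(Z,D)=(z,d)$, estimate the gradient of the log density of $Y$. Stack the results into $\widehat S_z(y)$.
\item \textbf{Compute the weights.} On the subspace $\sum_z\nu_z=0$, find the eigenvectors of the quadratic form $\|\sum_z\nu_z^\top\widehat S_z(y)\|^2$ with the $L(J-k)-J$ smallest eigenvalues. Let $\widehat P_z(y)$ be the diagonal blocks of the projection onto their span.
\item \textbf{Recover the densities.} Evaluate (\ref{eq:closed}), integrate along segments from a fixed point, exponentiate, and normalize each component.
\end{enumerate}

Suppose the $S_z$ extend continuously to $\overline\Y$, both requirements of Condition~\ref{c:score} hold at every point of $\overline\Y$, and the score estimates have uniform error $O_p(a_n)$ with $a_n\to0$. By compactness, the eigenvalue gap in step 2 and the smallest eigenvalue of $\sum_zP_z$ are bounded away from zero. Steps 2 and 3 are then locally Lipschitz in the uniform norm, so $\log\widehat f_d$ also has uniform error $O_p(a_n)$. I do not develop inference, or an estimator for the binary-instrument case.

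\section{Conclusion}

Association similarity combines a common selection index with a logit link. For smooth vector outcomes, and under the rank, curvature, or genericity conditions stated above, the link can be left unknown. With a scalar index and three or more treatments, a binary instrument determines the population distributions up to an explicit mirror. With two treatments, three instrument values determine them uniquely. The identifying variation is the change that the instrument produces in what people select on, which a scalar outcome cannot display.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{l:adm}}

Necessity follows from (\ref{eq:basic}) and $e^*_{zd}<1$. For sufficiency, set
\[
e^{*d}_{zd}=\frac{q_{zd}}{f_d^*},\qquad
e^{*d}_{zj}=(1-e^{*d}_{zd})\frac{p_{zj}}{1-p_{zd}}\quad(j\neq d).
\]
These are smooth positive functions of $\kappa_z^*$. They sum to one over $j$, and $\int f_d^*e^{*d}_{zj}=p_{zj}$ for all $d$ and $j$. Draw $(Z,D)$ from its observed law. Given $(Z,D)=(z,j)$, draw the $Y_d$ independently with densities $f_d^*e^{*d}_{zj}/p_{zj}$. Then $Y_d$ has density $f_d^*$ given each $z$, the selection probabilities are $e^{*d}_{zj}$, and the observed densities are $q_{zd}$.\hfill$\square$

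\subsection{Proof of Theorem~\ref{t:binary}}

Fix $f^*\in\I$. At a point $y$, let $A_z\subseteq\R^m$ be the row space of $\partial\kappa_z(y)$, and define $A_z^*$ likewise. Steps 1 and 2 show, under parts (a) and (b) of Condition~\ref{c:binary} respectively, that on a dense set
\begin{equation}\label{eq:pair}
\rank\partial R=2k,\qquad A_0\cap A_1=\{0\},\qquad\{A_0^*,A_1^*\}=\{A_0,A_1\}.
\end{equation}

\paragraph{Step 1: Recovering the index directions under (a).}
Fix a point of the dense set. The observed space
\[
V=\bigl\{\bigl(\nabla(w^\top R)(y),\nabla^2(w^\top R)(y)\bigr):w\in\R^J\bigr\}
\]
has dimension $k(k+3)$, because row rank equals column rank. Let $\Sym(A)$ denote the symmetric matrices with column space in $A$. Let $V_z$ be spanned by the $k$ pairs $(\nabla\kappa_{zi},\nabla^2\kappa_{zi})$ and by $\{0\}\times\Sym(A_z)$. Then $\dim V_z\leq k+k(k+1)/2=k(k+3)/2$, and the chain rule applied to (\ref{eq:R}) gives $V\subseteq V_0+V_1$.

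Hence $V=V_0\oplus V_1$, and both summands have maximal dimension. This forces $\dim A_z=k$. It also forces $A_0\cap A_1=\{0\}$, since a common vector $a$ gives $(0,aa^\top)\in V_0\cap V_1$. The $2k$ gradients $\nabla\kappa_{zi}$ are thus independent. It follows that $\rank\partial R=2k$, and that the elements of $V$ with zero first entry are the pairs $(0,B_0+B_1)$ with $B_z\in\Sym(A_z)$.

In a basis adapted to $A_0\oplus A_1$, the matrix $B_0+B_1$ is block diagonal, so its rank is $\rank B_0+\rank B_1$. It has rank one only if one term vanishes. Therefore
\[
\{a\in\R^m:(0,aa^\top)\in V\}=A_0\cup A_1 .
\]
The same argument applies to the starred population, which has the same $V$. A subspace contained in a union of two subspaces lies in one of them, and (\ref{eq:pair}) follows.

\paragraph{Step 2: Recovering the index directions under (b).}
I show that any nonempty open $U\subseteq\Y$ contains a point satisfying (\ref{eq:pair}), shrinking $U$ as needed. Since $\rank\partial R\leq2$, I may assume that the rank equals two on $U$. Put
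\[
(s_1,s_2,s_3,s_4)=(\kappa_0,\kappa_1,\kappa_0^*,\kappa_1^*),\qquad
(c_1,c_2,c_3,c_4)=(-g_0,g_1,g_0^*,-g_1^*),
\]
so that $\sum_ic_i(s_i)=0$. Each of the pairs $(c_1',c_2')$ and $(c_3',c_4')$ is a basis of the column space $T$ of $\partial R$. Each of $(\nabla s_1,\nabla s_2)$ and $(\nabla s_3,\nabla s_4)$ is a basis of its row space. Locally, $s_3$ and $s_4$ are therefore functions of $(s_1,s_2)$, and I work in that plane.

\emph{Coordinates.} Choose linear coordinates in $\R^3$ so that, locally, every $c_i'$ has nonzero first component and $(0,0,1)\notin T$. Then $c_i'$ is proportional to $(1,a_i,b_i)$, where $(a_i,b_i)$ depends only on $s_i$. Call the curve $(a_i,b_i)$ arc $i$. The plane $T$ has an equation $X_3=uX_1+vX_2$. Thus $a_1\neq a_2$, $a_3\neq a_4$, and
\begin{equation}\label{eq:line}
b_i=u+va_i,\qquad (b_i'-va_i')\,ds_i=du+a_i\,dv .
\end{equation}
Neither $g_0$ nor $g_1$ is straight on an interval, so I may assume $(a_i',b_i')\neq0$ for $i=1,2$.

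Suppose $b_1'-va_1'$ vanished on a rectangle. Then $v=b_1'/a_1'$ and $u=b_1-va_1$ would depend only on $s_1$. For each $s_1$, the line $b=u+va$ would contain the nonconstant arc 2. It would then be one fixed line containing both arcs. The fourth power of its homogeneous equation contradicts (b). The same holds with the arcs exchanged.

After shrinking, $b_i'-va_i'\neq0$ for $i=1,2$. By (\ref{eq:line}), $(u,v)$ are then local coordinates, and each of the four $ds_i$ is a nonzero multiple of $du+a_i\,dv$. Shrink to a rectangle in $(u,v)$ on which each difference $a_i-a_j$ vanishes everywhere or nowhere. If $\{a_3,a_4\}=\{a_1,a_2\}$, then (\ref{eq:pair}) holds. Otherwise the $a_i$ take $N\in\{3,4\}$ distinct values, and I derive a contradiction.

\emph{Moments.} Write the differential of the first component of $c_i(s_i)$ as $\omega_i=h_i(du+a_i\,dv)$, where $h_i\neq0$. Put $M_n=\sum_ih_ia_i^n$. Since $\sum_i\omega_i=0$, we have $M_0=M_1=0$. Each form $a_i^n\omega_i$ is a function of $s_i$ times $ds_i$, and hence closed. Therefore
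\[
\frac{\partial M_{n+1}}{\partial u}=\frac{\partial M_n}{\partial v}.
\]
By induction, $M_n$ is a polynomial in $u$ of degree at most $n$, with coefficients smooth in $v$.

If $N=3$, merge the two equal nodes and add their weights. The merged weight is nonzero, since otherwise two distinct nodes with nonzero weights would satisfy $M_0=M_1=0$. In both cases, $(M_n)$ is the moment sequence of $N$ distinct nodes with nonzero weights. Define
\[
Q(u,v,a)=\det\begin{pmatrix}M_0&M_1&\cdots&M_N\\ \vdots&\vdots&&\vdots\\ M_{N-1}&M_N&\cdots&M_{2N-1}\\ 1&a&\cdots&a^N\end{pmatrix}.
\]
Its coefficient on $a^N$ is the product of the weights times a squared Vandermonde determinant, which is nonzero. It vanishes at $a=a_i$, because all $N+1$ rows then lie in the span of the $N$ distinct vectors $(1,a_j,\ldots,a_j^N)$.

\emph{The quartic.} For fixed $v$, the function $Q_v(a,b)=Q(b-va,v,a)$ is a nonzero polynomial. It vanishes on the pieces of arcs 1 and 2 traced as $u$ varies. Fix $v_0$. On a smaller interval of $u$, each of these two pieces lies in the zero set of one irreducible factor of $Q_{v_0}$. Let $\Pi$ be the product of these one or two distinct factors, and let $n$ be its degree.

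For $v$ near $v_0$, the polynomial $Q_v$ vanishes at infinitely many points of both pieces. Coprime polynomials in two variables have finitely many common zeros, so $\Pi$ divides $Q_v$. Thus $\Pi(a,u+va)$ divides $Q(u,v,a)$ as a polynomial in $(u,a)$, and has degree at most $N$ in $a$. That degree equals $n$ for all but finitely many $v$. Hence $n\leq4$. The homogeneous quartic $X_1^4\,\Pi(X_2/X_1,X_3/X_1)$ then vanishes on pieces of $g_0'$ and $g_1'$, contrary to (b).

\paragraph{Step 3: Two possible scores.}
Let $\delta=\phi^*-\phi$ and $\psi=x_0+x_1$. Where (\ref{eq:pair}) holds, the rows of
\[
\partial R=\partial x_1-\partial x_0=\partial x_1^*-\partial x_0^*
\]
split uniquely along $A_0\oplus A_1$. So $\partial x_0^*$ equals $\partial x_0$ or $-\partial x_1$. Since $\delta=x_0-x_0^*$, either $\partial\delta=0$ or $\partial(\delta-\psi)=0$. These two equations define closed sets whose union is dense, and hence is all of $\Y$. It follows that the union of their interiors is dense.

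\paragraph{Step 4: No switching between the two scores.}
Call a function flat at $y$ if all its derivatives of positive order vanish there. By Step 3, the closed set where $\delta$ is flat and the closed set where $\delta-\psi$ is flat cover $\Y$.

At a common point, $\psi$ would be flat. Since $\partial R=2\,\partial x_1-\partial\psi$ and $\rank\partial x_1\leq k$ everywhere, every minor of $\partial R$ of order $k+1$ would have zero Taylor series there. This is impossible if $\rank\partial R>k$ everywhere. If $R$ is analytic, it would force $\rank\partial R\leq k$ throughout $\Y$, contradicting (\ref{eq:pair}).

The two sets are therefore disjoint. As $\Y$ is connected, either $\delta$ or $\delta-\psi$ is constant. Normalization gives $f^*=f$ or $f^*=\widetilde f$. The argument also shows that $\psi$ is nowhere flat, so $\widetilde f\neq f$.

\paragraph{Step 5: Admissibility of the mirror.}
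By (\ref{eq:mirror}), $\ell_z-\log\widetilde f=(\log C_d)_d-g_{1-z}\circ\kappa_{1-z}$, which has the index form. By Lemma~\ref{l:adm}, $\widetilde f\in\I$ exactly when $e_{zd}(y)>C_d$ for all $z$, $d$, and $y$.\hfill$\square$

\subsection{Proof of Theorem~\ref{t:closed}}

Fix $f^*\in\I$ and a point of the dense set. Each matrix $S_z-\partial\phi^*$ has rank at most $k$. Hence the space
\[
\mathcal N^*=\Bigl\{\nu:\ \sum_z\nu_z=0,\ \ \nu_z^\top(S_z-\partial\phi^*)=0\text{ for every }z\Bigr\}
\]
has dimension at least $L(J-k)-J$. Summing over $z$ shows that $\mathcal N^*\subseteq\mathcal N$, so the two spaces are equal.

Take an orthonormal basis $\nu^{(i)}$ of $\mathcal N$. Then $P_z=\sum_i\nu_z^{(i)}\nu_z^{(i)\top}$, and so $P_z(S_z-\partial\phi^*)=0$. Summing over $z$ gives (\ref{eq:closed}) for $\phi^*$, and in particular for $\phi$. By continuity, $\partial\phi^*=\partial\phi$ on $\Y$. Connectedness and normalization give $f^*=f$.\hfill$\square$

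\subsection{Proof of Theorem~\ref{t:generic}}

I use three facts about semialgebraic sets \citep{vdd}. Their projections are semialgebraic. Those of positive Lebesgue measure have interior points. If the projection of such a set has interior points, then the projection map has a continuously differentiable section over some nonempty open set.

Put $r=J^2$. Let $\mathcal P$ and $\mathcal Q$ be the spaces of polynomials of degree at most $r$ without constant term, in $m$ and $J-1$ variables respectively. Since $m\geq J$,
\begin{equation}\label{eq:count}
\dim\mathcal P\geq\binom{J+r}{J}-1=(J+1)\binom{J-1+r}{J-1}-1>(J+1)\dim\mathcal Q .
\end{equation}

\paragraph{Step 1: Exceptional Taylor polynomials form a null set.}
Fix $t=(t_z)_z$ at which the links are relevant. Let $\bar g_z\in\mathcal Q^J$ be the Taylor polynomial of $g_z(t_z+\cdot)-g_z(t_z)$. Call $K=(K_z)_z$, with $K_z\in\mathcal P^{J-1}$, \emph{exceptional for $t$} if there exist
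\begin{itemize}
\item $\delta\in\mathcal P^J$ with $\partial\delta(0)\neq0$;
\item polynomials $c_z$ on $\R^m$ of degree at most $r$, not all zero at the origin;
\item functions $F_z(w)=w_{i_z}-\gamma_z(w_{-i_z})$ on $\R^J$, where $i_z$ is a coordinate and $\gamma_z\in\mathcal Q$,
\end{itemize}
such that $w_z=\bar g_z\circ K_z-\delta$ satisfies, as $h\to0$ in $\R^m$,
\begin{equation}\label{eq:exc}
F_z(w_z(h))=O(|h|^{r+1})\ \text{ for all }z,\qquad
\sum_zc_z(h)\nabla F_z(w_z(h))=O(|h|^r).
\end{equation}
These are polynomial equations in the coefficients, so the exceptional pairs $(\bar g,K)$ form a semialgebraic set.

Suppose the exceptional $K$ have positive measure. Then, for some fixed coordinates $(i_z)$, one can choose $(\delta,c,\gamma)$ as continuously differentiable functions of $K$ on an open set. Fix $K$ in that set. Differentiating the first equation in (\ref{eq:exc}) in an arbitrary direction $\dot K$ gives
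\[
\nabla F_z(w_z)^\top\bigl(\partial\bar g_z(K_z)\dot K_z-\dot\delta\bigr)-\dot\gamma_z(w_{z,-i_z})=O(|h|^{r+1}).
\]
Multiply by $c_z$ and sum. The term in $\dot\delta$ is absorbed in the remainder, by the second equation in (\ref{eq:exc}) and $\dot\delta(0)=0$. With $b_z=c_z\,\partial\bar g_z(K_z)^\top\nabla F_z(w_z)$, this leaves
\[
\sum_zb_z^\top\dot K_z=\sum_zc_z\,\dot\gamma_z(w_{z,-i_z})+O(|h|^{r+1}).
\]

Truncate both sides at degree $r$. The right side lies in a subspace of $\mathcal P$ that does not depend on $\dot K$ and has dimension at most $(J+1)\dim\mathcal Q$. If an entry of some $b_z$ were nonzero at the origin, truncated multiplication by that entry would be a bijection of $\mathcal P$. The left side would then fill $\mathcal P$, contradicting (\ref{eq:count}).

Hence every $b_z(0)=0$, which means $c_z(0)\nabla F_z(0)=\lambda_zn_z(t_z)$ for scalars $\lambda_z$. They are not all zero, and (\ref{eq:exc}) gives $\sum_z\lambda_zn_z(t_z)=0$. Any $J$ normals are independent, so every $\lambda_z$ is nonzero. Each $\nabla F_z(0)$ is thus a nonzero multiple of $n_z(t_z)$. The linear term of the first equation in (\ref{eq:exc}) now reads $n_z(t_z)^\top\partial\delta(0)=0$ for all $z$. The normals span $\R^J$, so $\partial\delta(0)=0$, a contradiction.

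\paragraph{Step 2: Almost every point is regular.}
Let $\kappa=\kappa^0+\xi$. Call $y$ \emph{regular} if the links are relevant at $t=\kappa(y)$ and the degree-$r$ Taylor polynomial $K$ of $\kappa(y+\cdot)-\kappa(y)$ is not exceptional for $t$. For fixed $y$, the map $\xi\mapsto(t,K)$ is an affine bijection. By Step 1, $y$ is regular for almost every $\xi$. The set of regular pairs $(y,\xi)$ is Borel. By Fubini's theorem, for almost every $\xi$, almost every $y$ is regular. Fix such a $\xi$.

\paragraph{Step 3: A second solution would create irregular points.}
Let $f^*\in\I$ and $\delta=\phi^*-\phi$, and suppose $\partial\delta\neq0$ on a nonempty open set. The maps $x_z^*=x_z-\delta$ have Jacobians of rank at most $J-1$. Shrink the set so that these ranks are constant. By the constant rank theorem, after shrinking again, each $x_z^*$ takes values in a smooth hypersurface that is a graph over $J-1$ of the coordinates.

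Evaluate the gradients of the $J+1$ graph equations along the $x_z^*$. They form a $J\times(J+1)$ matrix. On a smaller open set this matrix has constant rank and a smooth, nowhere-zero null vector $(c_z)_z$. At any point of that set, the Taylor polynomials of $c$, of the recentered $\delta$, and of the recentered graph functions satisfy (\ref{eq:exc}). No point of the set is regular, contradicting Step 2. Hence $\partial\delta=0$ on $\Y$, and $f^*=f$.\hfill$\square$

\paragraph{Remark on existence.}
By the construction in Lemma~\ref{l:adm}, given densities and own-choice probabilities of index form belong to a population exactly when $\sum_d\int f_de_{zd}=1$ for every $z$. Suppose this holds at $\xi=0$, and that the $L$ vector functions $(e_{zd})_d$ are linearly independent modulo constant vectors. For small $\xi$, replace $f_d$ by $f_d\{1+\sum_z\alpha_z(e_{zd}-p_{zd})\}$, with $e$ and $p$ taken at $\xi=0$. The $L$ equations become linear in $\alpha$. As $\xi\to0$, their matrix tends to the positive definite matrix with entries $\sum_d\mathrm{Cov}(e_{zd}(Y_d),e_{z'd}(Y_d))$, and their right side tends to zero. Populations of the kind described in the theorem therefore exist for all small $\xi$.

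\subsection{Proof of Proposition~\ref{p:limits}}

\paragraph{Case (i).}
With $\kappa_z^*(y)=(y,0)$, every smooth function has the index form. Since $f_d>\max_zq_{zd}$, adding to $f_d$ a small multiple of any smooth, compactly supported function with integral zero preserves the conditions of Lemma~\ref{l:adm}.

\paragraph{Case (ii).}
For $y\in\overline\Y$, consider the linear map
\[
\Lambda_y(\delta,s_0,\ldots,s_{L-1})=\bigl(\delta+\partial g_z(\kappa_z(y))s_z\bigr)_z\in\R^{JL}.
\]
A vector orthogonal to its range has blocks $\lambda_zn_z$ that sum to zero, and so is zero. Thus $\Lambda_y$ is onto, with smooth right inverse $B_y=\Lambda_y^\top(\Lambda_y\Lambda_y^\top)^{-1}$.

Choose $y_1,y_2\in\Y$ with $\kappa_0(y_1)\neq\kappa_0(y_2)$, and put $n=n_0(\kappa_0(y_2))$. Choose a smooth $\zeta_0:\R^{J-1}\to\R^J$ with $\zeta_0(\kappa_0(y_1))=0$ and $\zeta_0(\kappa_0(y_2))=n$. Set $\zeta_z=0$ for $z\geq1$. With $(\delta,s)=B_yw$, consider the equations
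\[
\delta+(g_z+\varepsilon\zeta_z)(\kappa_z(y)+s_z)=g_z(\kappa_z(y)),\qquad z=0,\ldots,L-1 .
\]
They hold at $(\varepsilon,w)=(0,0)$, where the derivative in $w$ is the identity. The implicit function theorem and compactness give a unique small solution. It is smooth in $(y,\varepsilon)$ and uniformly $O(\varepsilon)$.

Let $f^\varepsilon_d$ be the density proportional to $f_d\exp\delta_d(\cdot,\varepsilon)$. Then $\ell_z-\log f^\varepsilon$ equals $(g_z+\varepsilon\zeta_z)\circ(\kappa_z+s_z)$ plus a constant of order $\varepsilon$. It has the index form and is negative for small $\varepsilon$, so $f^\varepsilon\in\I$. Finally, $\delta(y_1,\varepsilon)=0$, while $n^\top\delta(y_2,\varepsilon)$ has derivative $-1$ at $\varepsilon=0$. The $f^\varepsilon$ are therefore distinct for small $\varepsilon$.\hfill$\square$

\subsection{Proof of Proposition~\ref{p:cat}}

For fixed $c$, equation (\ref{eq:basic}) holds in the variable $w$ with $\phi_d=\log\pi_d(c\mid\cdot)$. The proof of Theorem~\ref{t:closed} identifies $\partial\phi$ without using normalization. Any competing population thus has $\pi_d^*(c\mid w)=\lambda_{dc}\pi_d(c\mid w)$ for constants $\lambda_{dc}$. Both sets of probabilities sum to one, so $\sum_c(\lambda_{dc}-1)\pi_d(c\mid w)=0$ for all $w$. Linear independence gives $\lambda_{dc}=1$.\hfill$\square$

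\subsection{Proof of Proposition~\ref{p:behavior}}

\paragraph{Index similarity.}
Given $Y_d=y$, the variable $\beta_z^\top\theta$ is normal with mean $\rho_d\beta_z^\top(y-\mu_d)/(\rho_d^2+\sigma_d^2)$ and a variance that does not depend on $y$. So $e^d_{zj}$ is a positive function of $\beta_z^\top y$. It is real analytic, being a Gaussian convolution of a bounded function (or a constant if $\beta_z=0$). Hence Assumptions~\ref{a:iv}--\ref{a:index} hold and $R$ is analytic.

\paragraph{Curvature.}
Restrict attention to the four treatments, and write $a=g_0'$ and $b=g_1'$. In linear coordinates that begin with $(s,t)=(\beta_0^\top y,\beta_1^\top y)$, the first two derivatives of $R$ span the same space as $a(s),a'(s),b(t),b'(t)$.

Linearly independent analytic functions have a nonzero Wronskian, so $a,a',a'',a'''$ form a basis of $\R^4$ at some point. The span of $\{a(s)\wedge a'(s):s\in\R\}$ contains the successive derivatives at that point,
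\[
a\wedge a',\qquad a\wedge a'',\qquad a'\wedge a''+a\wedge a''',\qquad 2\,a'\wedge a'''+a\wedge a'''',
\]
which are independent. This span has dimension at least four, and so does the corresponding span for $b$. The wedge pairing on the six-dimensional space $\bigwedge^2\R^4$ is nondegenerate, so the two spans cannot be orthogonal. Hence $\det(a(s),a'(s),b(t),b'(t))$ is not identically zero. By analyticity it is nonzero on a dense set, which gives Condition~\ref{c:binary}(a).

\paragraph{The mirror.}
If $H_{zj}$ tends to zero in one tail, dominated convergence gives $\inf_ye_{zj}(y)=0$. Theorem~\ref{t:binary} then yields $\I=\{f\}$.\hfill$\square$

\paragraph{An example.}
Let $J=4$ and $H_{zj}(v)=e^{jv}/\sum_{i=0}^3e^{iv}$. Take $\beta_0,\beta_1$ linearly independent, and for each $z$ let the four numbers $\beta_z^\top\mu_d$ be distinct. In the limit $\sigma_d=0$, we have $g_{zd}(s)=\log H_{zd}((s-\beta_z^\top\mu_d)/\rho_d)$. Since $\sum_ie^{iv}=(1+e^v)(1+e^{2v})$, the meromorphic function $g_{zd}'$ has poles, all on the line $\operatorname{Re}s=\beta_z^\top\mu_d$. These lines are distinct, so the four derivatives are linearly independent.

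Equivalently, the four functions $g_{zd}$ and the constant function are linearly independent, which can be verified at five points. The links converge pointwise as $\sigma_d\to0$, so independence persists for all small $\sigma_d>0$. Finally, $H_{z0}(v)\to0$ as $v\to\infty$. All hypotheses of Proposition~\ref{p:behavior} hold, and a binary instrument point identifies the four distributions.

\end{document}
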